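# The Size of Soft Homomorphisms for MDPs with Bounded Transition Density

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A soft homomorphism sends each state of a target Markov Decision Process (MDP) to a distribution over the states of a source MDP, in a way that respects rewards and commutes with the dynamics. We determine how large the source must be. Consider finite MDPs with $k$ shared actions and rewards in $[0,1]$, and a target whose next-state distributions are all at most $C$ times one fixed distribution. However many states it has, the target has an approximate soft homomorphism to a source with about $C^{2k}$ states. About $C^{4k-2}$ states suffice if the transferred Q-function must also be accurate. For fixed $k$, the omitted factors are polynomial in $\log C$, the horizon and the inverse tolerance. Both exponents are optimal for every $k\ge2$, at discount $1/2$ and a suitable tolerance that is inverse polylogarithmic in $C$. By comparison, a discrete mapping can require a source whose size is a tower of twos of height $C/2$.

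**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** transfer learning, state abstraction, soft homomorphism, lower bounds

## 1. INTRODUCTION

An agent that has mastered a small task can use it to act in a large one, provided that the large task maps onto the small one. MDP homomorphisms [13] make this precise, but they seldom exist. Sorg and Singh [18] therefore proposed *soft* homomorphisms, which map a target state to a distribution over source states. They bounded the error of the transferred values by the distance of the mapping from determinism, and gave a small example with a soft homomorphism but no discrete one. They left the construction of small sources to future work.

This leaves open the question on which the approach depends. Do large tasks have small soft images, and does their optimal value function survive the mapping?

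We answer it for targets with bounded transition density, meaning that $T(s,a,\cdot)\le C\mu$ for some distribution $\mu$. We assume no smoothness, symmetry or latent structure. With $k$ actions and rewards in $[0,1]$, the worst-case number of source states is as follows.

| Approximate requirement | Sufficient | Necessary |
|---|---|---|
| Soft homomorphism | $C^{2k}$ (Theorem 1) | $C^{2k}$ (Theorem 4) |
| Soft homomorphism that transfers $Q^*$ | $C^{4k-2}$ (Theorem 2) | $C^{4k-2}$ (Theorem 5) |

The table omits factors that, for fixed $k$, are polynomial in $\log C$, the horizon and the inverse tolerance. The lower bounds require $k\ge2$ and a tolerance below a constant times $1/(k^3\log^4C)$, and Theorem 5 uses discount $1/2$. An elementary example shows that discrete mappings can need a tower of exponentials in the same class. We also show that, at a larger exponent, one mapping serves every reward defined on a given finite feature of the state.

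Earlier bounds that do not depend on the number of states preserve less structure. Aggregating states by their Q-values gives a small model that need not respect the dynamics [1, 9]. Random discretization [15] and sparse sampling [10] approximate optimal values. Under our density assumption, which is known as pushforward coverability, one can embed the backups of a given function class in low dimension [3], or emulate a given policy class by a small MDP [11]. In those results the quantities to be preserved are fixed in advance. A homomorphism must predict *its own next value*, so each source state that is added creates something new to predict. Work on approximate discrete reductions [6, 13] and on stochastic or linear ones [12, 14, 20] gives error bounds, conditions for value preservation, and algorithms. To our knowledge, it gives no polynomial guarantee of the present kind.

### 1.1 Background on Soft Homomorphisms

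The target is $M=\langle S,A,T,R,\gamma\rangle$ and the source is $M'=\langle X,A,T',R',\gamma\rangle$. Both are finite, and actions are mapped identically. Rewards lie in $[0,1]$, except for the source in Corollary 1. We put $k=|A|$ and $H=1/(1-\gamma)$, and assume $\gamma<1$ and $0<\varepsilon\le1/2$. The optimal value functions are $Q^*,V^*$ in the target and $Q',V'$ in the source.

Distributions are row vectors and functions are columns, so $pv$ is an expectation. We write $T(s,a)$ for a next-state distribution, and $T'_a,R'_a$ for the source's transition matrix and reward vector. The norm $\|p-p'\|$ is total variation distance. It bounds $|pv-p'v|$ whenever $v$ takes values in $[0,1]$.

*Definition 1.* A stochastic matrix $F$ from $S$ to $X$, with rows $f_s$, is an *$\varepsilon$-soft homomorphism* if for all $s,a$,

$$|f_sR'_a-R(s,a)|\le\varepsilon, \tag{1}$$

$$\|f_sT'_a-T(s,a)F\|\le\varepsilon. \tag{2}$$

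The lifted Q-function is $\hat Q(s,a)=\sum_xf_s(x)Q'(x,a)$. We call $F$ *$\varepsilon$-faithful* if it satisfies (1), (2) and

$$|\hat Q(s,a)-Q^*(s,a)|\le\varepsilon\quad\text{for all }s,a. \tag{3}$$

With $\varepsilon=0$, (1) and (2) are the constraints of [18], and (2) is an intertwining of Markov kernels [7]. Under (3), the policy that is greedy for $\hat Q$ loses at most $2H\varepsilon$ [17].

Induction on (1) and (2) gives an approximate form of the *action sequence equivalence* of [18]. Execute any $j$ fixed actions, from $s$ in the target and from $f_s$ in the source. The expected rewards of the last action differ by at most $j\varepsilon$.

*Definition 2.* The *density* of $M$ is $\sum_{s'}\max_{s,a}T(s,a,s')$. Equivalently, it is the least $C$ for which some distribution $\mu$ satisfies $T(s,a)\le C\mu$ for all $s,a$.

If the rows $T(s,a)$ span a space of dimension $d$, the density is at most $d$. To see this, choose $d$ rows of maximal volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$, and is therefore bounded by their sum. Our upper bounds thus cover low-rank MDPs, although exact latent variable models of such MDPs can need superpolynomially many states [2].

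## 2. SMALL SOURCES

Our source states contain sampled successors of target states. We describe them by a stochastic factorization [4] whose first factor is shared by all actions.

*Definition 3.* A *factorization of density $D$* consists of a distribution $\nu$ on a finite set $\Omega$, distributions $\Phi_s\le D\nu$, and distributions $K_a(\omega)$ on $S$, such that $\sum_\omega\Phi_s(\omega)K_a(\omega)=T(s,a)$ for all $s,a$. A *labelling* assigns to each $s$ a distribution $\ell_s$ on a finite set $Y$.

The set $\Omega$ may be enormous. We will replace it by about $D^2$ points. Informally, a target state can use a fraction $1/D$ of the points. It needs $D$ usable ones, because each predicts only a fraction $1/D$ of the possible next source states.

### 2.1 Sparsification

One sample must serve all target states at once. Lemma 1 achieves this without a union bound over $S$. It combines the minimax theorem with Maurey's method of sampling a convex combination, in the form used in [16].

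LEMMA 1. *Let $D,B\ge1$ and $0<\eta\le1/2$. Let $\mathcal G$ be a finite family of functions $\Omega\to[0,B]$, and let $\Psi$ consist of the convex combinations of $\mathcal G$ that are at most 1 everywhere. Draw $\omega_1,\dots,\omega_n$ independently from $\nu$, where*

$$n\ge c_0DB\eta^{-3}\ln(2D/\eta)\ln(2|\mathcal G|)$$

*for an absolute constant $c_0$. With probability at least $1-\eta/4$, the following holds. For every distribution $p\le D\nu$ there is a distribution $w$ on $[n]$, with all $w_i\le4D/n$, such that*

$$\sum_iw_i\psi(\omega_i)\ge p\psi-\eta\quad\text{for all }\psi\in\Psi.$$

PROOF. Put $\alpha=\eta/4$, $\delta=\alpha/D$ and $r=\lceil3B\alpha^{-2}\ln(32/\delta)\rceil$. Let $\hat\nu$ be the empirical distribution. Let $\mathcal E$ contain all sets $\{\bar\psi\ge\theta'\}$, where $\bar\psi$ is an average of $r$ members of $\mathcal G$ and $\theta'\in[-\alpha,1]$ is a multiple of $\alpha$. By the Chernoff bound,

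$$\hat\nu(E)\ge\nu(E)/2\quad\text{for all }E\in\mathcal E\text{ with }\nu(E)\ge\delta/2, \tag{4}$$

except with probability $|\mathcal G|^r(1/\alpha+2)e^{-n\delta/16}$. This is at most $\eta/4$ when $c_0$ is large. Assume (4), and fix $p$ and $\psi$.

Let $\bar\psi$ average $r$ independent draws from the convex combination defining $\psi$. At each $\omega$, one draw has variance at most $B\psi(\omega)\le B$. Bernstein's inequality gives

$$\Pr(|\bar\psi(\omega)-\psi(\omega)|>\alpha)\le2e^{-r\alpha^2/(3B)}\le\delta/16.$$

Hence some $\bar\psi$ is within $\alpha$ of $\psi$ outside a set of $(\nu+\hat\nu)$-measure at most $\delta/8$.

Suppose $\theta\in(0,1]$ and $\nu\{\psi\ge\theta\}\ge\delta$. Choose a multiple $\theta'$ of $\alpha$ in $(\theta-2\alpha,\theta-\alpha]$. Outside the exceptional set,

$$\{\psi\ge\theta\}\subseteq\{\bar\psi\ge\theta'\}\subseteq\{\psi\ge\theta-3\alpha\}.$$

Applying (4) to the middle set yields

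$$\hat\nu\{\psi\ge\theta-3\alpha\}\ge\tfrac12\big(\nu\{\psi\ge\theta\}-\delta/8\big)-\delta/8\ge\tfrac14\nu\{\psi\ge\theta\}.$$

Assign weight up to $4D/n$ to the sample points, in decreasing order of $\psi$, until the total is 1. Then for every $\theta\in(0,1]$,

$$w\{\psi\ge\theta-3\alpha\}=\min\big(1,\,4D\hat\nu\{\psi\ge\theta-3\alpha\}\big)\ge p\{\psi\ge\theta\}-\alpha.$$

The term $\alpha=D\delta$ covers the case $\nu\{\psi\ge\theta\}<\delta$. Integrating over $\theta$ gives $\sum_iw_i\psi(\omega_i)\ge p\psi-\eta$.

So far $w$ depends on $\psi$. The admissible weights and $\Psi$ are compact convex sets, and the expression is affine in each argument. The minimax theorem supplies one $w$ for all $\psi$. □

### 2.2 Satisfying the Soft Constraints

We remove the self-reference in (2) by building the source in layers. Each layer predicts the layer below it. The bound on the weights in Lemma 1 keeps the layers from growing.

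Fix a factorization, a labelling, a finite family $\mathcal V$ of functions $\Omega\to[0,1]$, and an integer $L\ge2$. Put $\eta=1/L$ and $\Lambda=\ln\big(2kDL|Y|(|\mathcal V|+1)\big)$.

LEMMA 2. *For some $n=O(D^2|Y|L^3\Lambda^2)$ there are points $\omega_{t,i}\in\Omega$ and distributions $w_{t,s}$ on $[n]$, for $0\le t<L$, with the following property. Let $G_t$ be the matrix with rows $\ell_s\otimes w_{t,s}$. For all $t\ge1$, $s$, $a$ and $v\in\mathcal V$,*

$$\Big\|\sum_iw_{t,s}(i)K_a(\omega_{t,i})G_{t-1}-T(s,a)G_{t-1}\Big\|\le\eta, \tag{5}$$

$$\Big|\sum_iw_{t,s}(i)v(\omega_{t,i})-\Phi_sv\Big|\le\eta. \tag{6}$$

PROOF. Let $w_{0,s}$ be uniform. Assume inductively that all entries of $G_{t-1}$ are at most $4D/n$, and put $Z=Y\times[n]$. Let $\mathcal G$ contain the zero function, the functions $v$ and $1-v$ for $v\in\mathcal V$, and

$$g_{a,z}(\omega)=|Z|\,\big(K_a(\omega)G_{t-1}\big)(z)\qquad(a\in A,\ z\in Z).$$

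These are bounded by $B=4D|Y|$, and there are at most $k|Y|n+2|\mathcal V|+1$ of them. A sufficiently large constant in the stated $n$ therefore meets the requirement of Lemma 1.

Apply that lemma with $p=\Phi_s$ to obtain $w_{t,s}\le4D/n$, which continues the induction. The functions $v$ and $1-v$ give (6). For each $E\subseteq Z$, the function

$$\big(K_a(\omega)G_{t-1}\big)(E)=|Z|^{-1}\sum_{z\in E}g_{a,z}(\omega)$$

lies in $\Psi$. Its mean under $\Phi_s$ is $(T(s,a)G_{t-1})(E)$. Taking all $E$ gives (5). □

Define the *layered source* and its mapping by

$$X=\{0,\dots,L-1\}\times Y\times[n],\qquad f_s(t,y,i)=\ell_s(y)\,w_{t,s}(i)/L.$$

For $t\ge1$, action $a$ takes $(t,y,i)$ to layer $t-1$, with distribution $K_a(\omega_{t,i})G_{t-1}$. States in layer 0 are absorbing.

The distributions $f_sT'_a$ and $T(s,a)F$ are each an average of $L$ terms. By (5), $L-1$ of these terms can be paired to within $\eta$. Thus

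$$\|f_sT'_a-T(s,a)F\|\le2\eta,\qquad |X|=O(D^2|Y|^2L^4\Lambda^2). \tag{7}$$

In words, a uniformly random layer index hardly changes in distribution when it is decreased by one. A discrete mapping cannot make use of this.

THEOREM 1. *Every target of density at most $C$ has an $\varepsilon$-soft homomorphism to a source with*

$$O\big((2C)^{2k}\,\varepsilon^{-4}\,k^2\ln^2(2C/\varepsilon)\big)$$

*states. The reward constraint holds exactly.*

PROOF. Sample one successor for each action. That is, take $\Omega=S^A$, $\nu=\mu^{\otimes A}$ and $\Phi_s=\bigotimes_aT(s,a)$, and let $K_a(\omega)$ be the point mass at $\omega_a$. Then $D=C^k$. Let $Y=\{0,1\}^A$, with $y_a$ having mean $R(s,a)$ under $\ell_s$, and let the source pay $y_a$. Apply (7) with $\mathcal V$ empty and $L=\lceil2/\varepsilon\rceil$. □

### 2.3 Error Bounds

A source state knows its sampled successors, and an optimal source policy exploits that knowledge. Lifted values may therefore be too high. If source rewards may leave $[0,1]$, we can charge for the knowledge, as in information relaxation duality [5].

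COROLLARY 1. *If source rewards may lie in $[-H,H]$, a source of the size in Theorem 1 achieves $\hat Q=Q^*$ exactly, with transition error at most $\varepsilon$ and reward error at most $H\varepsilon$.*

PROOF. Change the labelling to $y_a=\mathbf 1\{Q^*(s,a)>\theta\}$, with a single $\theta$ uniform on $[0,H]$. For a source state $x$ with label $y$, put $v(x)=H\max_ay_a$ and $R'(x,a)=Hy_a-\gamma(T'_av)(x)$. Then $Q'(x,a)=Hy_a$ solves the Bellman equation, so $\hat Q=Q^*$. Since $Fv=V^*$, the reward error is $\gamma|f_sT'_av-T(s,a)Fv|\le H\varepsilon$. □

We now return to rewards in $[0,1]$. Suppose the layered source pays $R_Y(y,a)$, where $\sum_y\ell_s(y)R_Y(y,a)=R(s,a)$. Define

$$u_y(\omega)=\max_a\big[R_Y(y,a)+\gamma K_a(\omega)V^*\big],\qquad \Delta=\max_s\Big|\sum_y\ell_s(y)\Phi_su_y-V^*(s)\Big|.$$

In words, $\Delta$ is the gain from seeing $(y,\omega)$ before choosing one action.

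LEMMA 3. *If $\mathcal V$ contains $u_y/H$ for every $y$, then $|\hat Q-Q^*|\le H\Delta+4H^2\eta$.*

PROOF. Let $U_t(s)$ be the mean of $V'(t,\cdot,\cdot)$ under row $s$ of $G_t$, and let $e_t=\max_s|U_t(s)-V^*(s)|$. For $t\ge1$,

$$V'(t,y,i)=\max_a\big[R_Y(y,a)+\gamma K_a(\omega_{t,i})U_{t-1}\big],$$

which is within $\gamma e_{t-1}$ of $u_y(\omega_{t,i})$. By (6), $e_t\le\gamma e_{t-1}+H\eta+\Delta$. As $e_0\le H$, we get $e_t\le\gamma^tH+H^2\eta+H\Delta$. Averaging over $t$ gives $|FV'-V^*|\le2H^2\eta+H\Delta$. Finally, $\hat Q(s,a)=R(s,a)+\gamma f_sT'_aV'$, and replacing $f_sT'_a$ by $T(s,a)F$ costs at most $2H\eta$. □

To make $\Delta$ small, we sample successors in a way that does not change which action looks best. This takes only $2k-1$ successors in total.

THEOREM 2. *Every target of density at most $C$ has an $\varepsilon$-faithful mapping to a source with at most*

$$C^{4k-2}\,(2kH/\varepsilon)^{O(k)}\ln^2(2C)$$

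*states.*

PROOF. Let $\Gamma=\{0,\eta,\dots,1\}$ and $Y=\Gamma^A$. The label $y_a$ is an unbiased rounding of $R(s,a)$ to a neighboring grid point, and $R_Y(y,a)=y_a$.

Fix $s$. For each $a$, give every state $s'$ a *level* by rounding $V^*(s')/H$ down to $\Gamma$. Then merge all levels whose probability under $T(s,a)$ is below $\eta/(L+1)$ into the most probable level. Let $p_a$ be the resulting distribution on $\Gamma$. Its nonzero entries are at least $\eta^2/2$. Under $T(s,a)$, the mean absolute difference between the level and $V^*/H$ is at most $2\eta$.

For a tuple $\pi=(\pi_a)$ of distributions on $\Gamma$, put $z_a(\pi)=R(s,a)+\gamma H\operatorname{mean}(\pi_a)$. Let $a^*$ maximize $z_a(p)$. Consider the polytope of tuples that are supported within the support of $p$ and satisfy $z_a(\pi)\le z_{a^*}(\pi)$ for all $a$. It contains $p$. It is cut from a nonnegative orthant by $k$ equations and $k-1$ inequalities, so each vertex has at most $2k-1$ nonzero entries.

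Generate $\omega\sim\Phi_s$ as follows.

1. Draw a random vertex $\pi$ with mean $p$.
2. Let $\tilde\pi_a$ be the empirical distribution of $L^2$ independent draws from $\pi_a$.
3. For each nonzero $\tilde\pi_a(j)$, independently draw $s'$ from $T(s,a)$ conditioned on level $j$. Record the triple $(a,\tilde\pi_a(j),s')$.
4. Pad the list to length $2k-1$ with triples of weight zero, whose states are drawn from $\mu$.

Let $K_a(\omega)$ put the weights recorded for action $a$ on the corresponding states. On lists that cannot occur, define it arbitrarily. Each step is unbiased, so this is a factorization. Under $\nu$, let the triples be independent, each with a uniform action, a uniform weight in $\{0,L^{-2},\dots,1\}$, and a state drawn from $\mu$. A conditioned successor distribution is at most $2CL^2\mu$. Hence we may take

$$D=\big(2k(L^2+1)L^2C\big)^{2k-1}.$$

For each $a$, the rounding, the sampling in step 2 and the levels together give

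$$\mathbb E\big|y_a+\gamma K_a(\omega)V^*-z_a(\pi)\big|\le\eta+H\eta/2+2H\eta\le4H\eta.$$

Also $\mathbb E\max_az_a(\pi)=\mathbb Ez_{a^*}(\pi)=\max_az_a(p)$, which is within $2H\eta$ of $V^*(s)$. Therefore $\Delta\le6kH\eta$. With $\mathcal V=\{u_y/H\}$, Lemma 3 bounds the value error by $10kH^2\eta$. Choose $L=\lceil10kH^2/\varepsilon\rceil$ and apply (7). □

### 2.4 Reusable Mappings

Following Wolfe and Barto [19], Sorg and Singh suggested defining a mapping from a feature of the state, so that it can be reused when the goal changes. Such mappings exist, at a larger exponent.

THEOREM 3. *Fix $\gamma$, a transition function of density at most $C$, and a feature $\phi:S\to Y$. There are a source transition function and a mapping $F$ with the following property. For every target reward $R_Y(\phi(s),a)\in[0,1]$, the mapping is $\varepsilon$-faithful when a source state with label $y$ pays $R_Y(y,a)$. The source has at most $C^{2kJ}\operatorname{poly}(|Y|,k,H/\varepsilon,\ln2C)$ states, where $J=O(H^4\varepsilon^{-2}\ln2k)$.*

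PROOF. Label $s$ by $\phi(s)$. As in sparse sampling [10], let $\omega$ contain $J=\lceil L^2\ln2k\rceil$ independent successors for each action, and let $K_a(\omega)$ be their empirical distribution. Then $D=C^{kJ}$. For every reward, Hoeffding's lemma gives

$$\Delta\le\max_s\,\mathbb E\max_a|K_a(\omega)V^*-T(s,a)V^*|\le H\sqrt{\ln(2k)/(2J)}\le H\eta.$$

Let $\mathcal V$ contain the functions $u_y/H$ for every $R_Y$ with values in $\Gamma$. Then $\ln|\mathcal V|=O(k|Y|\ln2L)$. For these rewards the value error is at most $5H^2\eta$. Rounding any other reward to $\Gamma$ changes each of $Q^*$ and $\hat Q$ by at most $H\eta$. Take $L=\lceil7H^2/\varepsilon\rceil$ in (7). □

## 3. LOWER BOUNDS

We now show that the exponents in Theorems 1 and 2 cannot be improved by any choice of source and mapping. Both proofs use a skeleton with $m$ moves that forces about $C^{2m}$ source states. The first takes $m=k$. The second uses accuracy of the lifted values to extract $m=2k-1$ moves from $k$ actions.

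### 3.1 Points, Lines and Selectors

Let $m\ge2$ and $q=2^b\ge8$. Identify the field $\mathbb F$ of order $q$ with the strings of $b$ bits. Fix a set $\Sigma\subset\mathbb F$ of $q/8$ slopes. The set of *sites* is $W=\mathbb F^{m-1}\times\mathbb F^2$. Put $N=|W|=q^{m+1}$ and $\tau=\lceil4\ln N\rceil$.

For $\kappa=(\kappa_2,\dots,\kappa_m)\in\mathbb F^{m-1}$, $\sigma\in\Sigma$ and $\beta\in\mathbb F$, the *line* $(\kappa,\sigma,\beta)$ is the set $\{(\kappa,u,\sigma u+\beta):u\in\mathbb F\}$. Distinct lines share at most one site. A *selection* $P$ contains one line for each pair $(\kappa,\sigma)$. Let $g_P$ be the distribution of a uniform site on a uniform line of $P$.

The next lemma shows that approximating these distributions by mixtures takes almost $N$ components.

LEMMA 4. *Let $(\rho_i)_{i\in I}$ be distributions on $W$, and let $w_i\in[0,1]$ be arbitrary functions of $P$. Put $o(P)=\sum_z\big(\sum_iw_i\rho_i(z)-g_P(z)\big)_+$. For a uniformly random selection,*

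$$\mathbb E\sum_iw_i\le19\tau^2|I|/N+2\tau^2\,\mathbb E\,o(P).$$

PROOF. Put $e_i=\sum_z(w_i\rho_i(z)-g_P(z))_+$. Then $\sum_ie_i\le o(P)$, and for every $E\subseteq W$,

$$w_i\rho_i(E)\le g_P(E)+e_i. \tag{8}$$

Each line is selected with probability $1/q$, each site lies on $q/8$ lines, and $|P|=N/(8q)$. Hence $\mathbb Eg_P(z)=1/N$. A selected line $\lambda$ meets fewer than $q/8$ other selected lines, so $g_P(\lambda)\le9q/N$.

It suffices to prove $\mathbb Ew_i\le19\tau^2/N+2\tau^2\mathbb Ee_i$ for each $i$. If some site has $\rho_i(z)\ge1/(2\tau^2)$, this follows from (8) with $E=\{z\}$.

Otherwise, call a line *heavy* if its $\rho_i$-mass is at least $1/\tau$. There are fewer than $2\tau$ heavy lines, since the union of $2\tau$ of them would have mass at least $2-\binom{2\tau}{2}/(2\tau^2)>1$.

Let $\xi$ be the sum of the masses of the selected lines that are not heavy. It is a sum of independent variables in $[0,1/\tau]$, one for each $(\kappa,\sigma)$, and $\mathbb E\xi\le1/8$. Thus

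$$\Pr(\xi\ge1/2)\le e^{-\tau/2}\,\mathbb Ee^{\tau\xi}\le e^{-\tau/2+(e-1)\tau/8}\le1/N.$$

If a heavy line $\lambda$ is selected, (8) gives $w_i\le9\tau q/N+\tau e_i$. This case has probability at most $2\tau/q$. If none is selected and $\xi<1/2$, the uncovered sites have $\rho_i$-mass above $1/2$, and (8) gives $w_i\le2e_i$. In the remaining case we use $w_i\le1$. Altogether $\mathbb Ew_i\le18\tau^2/N+1/N+\tau\mathbb Ee_i$. □

The *skeleton* has three classes of states and $m$ moves. A move either passes to another skeleton state or *emits* an element of $\mathbb F$.

- At a *point* $(u_1,u_2)\in\mathbb F^2$, move 1 emits $u_1$. Every other move emits $u_2$.
- At a *line* $(\kappa,\sigma,\beta)$, move 1 passes to the point $(u,\sigma u+\beta)$ with $u$ uniform. Move $j\ge2$ emits $\kappa_j$.
- At a *selector* $(\kappa,P)$, move 1 passes to a uniform line of $P$. Move $j\ge2$ emits $\kappa_j$.

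The successor of a uniform selector is a uniform line, and the successor of a uniform line is a uniform point.

LEMMA 5. *Suppose that each skeleton state $s$ has a distribution $f_s$ on $X$. Let $\Theta$ be a stochastic matrix on $X$, and let $d_1,\dots,d_m$ be randomized maps $X\to\mathbb F$. Assume that, on average over each class:*

*(i) if move $j$ emits an element, then $d_j(x)$ with $x\sim f_s$ differs from it with probability at most $\delta$;*

*(ii) if move 1 passes to a random state $s'$, then $\|f_s\Theta-\mathbb E[f_{s'}\mid s]\|\le\delta$.*

*If $\delta\le1/(8(m+3)\tau^2)$, then $|X|\ge q^{2m}/(38\tau^2)$.*

PROOF. Decode $x$ to a site by drawing $x'\sim\Theta(x,\cdot)$ and returning

$$\big(d_2(x),\dots,d_m(x),\ d_1(x'),d_2(x')\big).$$

On average over lines $\lambda$, the decoded site of $x\sim f_\lambda$ is within $(m-1)\delta+\delta+2\delta$ of uniform on $\lambda$ in total variation.

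Let $\rho_x$ be the distribution obtained by taking one $\Theta$-step from $x$ and then decoding. On average over selectors,

$$\Big\|\sum_xf_{(\kappa,P)}(x)\rho_x-g_P\Big\|\le(m+3)\delta.$$

Let $X_\kappa$ contain those $x$ for which $(d_2(x),\dots,d_m(x))=\kappa$ with probability above $1/2$. These sets are disjoint. By (i), the average mass of $f_{(\kappa,P)}$ outside $X_\kappa$ is at most $2m\delta$.

Apply Lemma 4 with $I=X_\kappa$ and $w_x=f_{(\kappa,P)}(x)$. Here $o(P)$ is at most the distance displayed above. Averaging over $\kappa$ gives

$$1-2m\delta\le\frac{19\tau^2|X|}{q^{m-1}N}+2\tau^2(m+3)\delta.$$

Each term containing $\delta$ is at most $1/4$, and $q^{m-1}N=q^{2m}$. □

### 3.2 Optimality of the Exponents

In the next two theorems $c>0$ is a small absolute constant, and

$$k\ge2,\qquad C\ge40,\qquad\varepsilon\le c/(k^3\ln^4C). \tag{9}$$

Let $q=2^b$ be the largest power of two with $5q\le C$, so that $q>C/10$. Both proofs verify the hypotheses of Lemma 5 with $\delta=8b^2\varepsilon$ and $m<2k$. By (9), this $\delta$ is small enough.

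THEOREM 4. *Under (9), there is a target of density at most $C$ for which every $\varepsilon$-soft homomorphism has*

$$|X|\ge c\,(C/10)^{2k}/(k\ln C)^2.$$

PROOF. Take $m=k$ and let action $j$ make move $j$. Skeleton states pay 0. Emitting $u$ means entering a *register* that holds the string $u$. In a register, every action pays the first bit and rotates the string. The registers, points and lines each contribute $q$ to the density, which is therefore $3q$.

Each bit of a register is the last reward of a fixed sequence of at most $b$ actions. To read that bit from a source state, run the sequence in the source and output 1 with probability equal to its last reward. The true bit is 0 or 1, so action sequence equivalence bounds the error probability by $b\varepsilon$. The whole register is read with error at most $b^2\varepsilon$.

Let $d_j$ take action $j$ in the source and then read the register. Let $\Theta=T'_1$. The errors in Lemma 5 are at most $(b^2+1)\varepsilon$. □

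For the second bound we make every action but one a fair gamble. A source state that knew the outcome would have too high a value. It must therefore be prepared for both outcomes.

THEOREM 5. *Under (9), there is a target with $\gamma=1/2$ and density at most $C$ for which every $\varepsilon$-faithful mapping has*

$$|X|\ge c\,(C/10)^{4k-2}/(k\ln C)^2.$$

PROOF. *The target.* Take $m=2k-1$. A register now holds a string $u$ and a prefix from $\{\emptyset,0,00,10\}$. While the prefix is nonempty, every action pays its first symbol and deletes that symbol. Once it is empty, action 1 pays 1, the other actions pay the first bit of $u$, and all actions rotate $u$. The four prefixes have optimal values $2$, $1$, $1/2$ and $3/2$.

Skeleton states pay 0. Action 1 makes move $m$ and enters the emitted register with prefix $0$. Action $a\ge2$ flips a fair coin $e\in\{0,1\}$ and makes move $2a-3+e$. If that move emits, the register gets prefix $e0$. Every action at a skeleton state then has value $1/2$. After coin $e$, the next state has value $e+1/2$ and pays $e$ for action 1.

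For each of the three classes, add an *entry* state that pays 0 and moves to a uniform member of the class. The registers contribute $3q$ to the density, the points and lines $q/2$ each, and the selectors 1. The total is at most $5q$.

*The source cannot predict the coin.* Let $U(x)$ be the source value of always taking action 1, and let $v(x)=R'(x,1)$. From any non-entry target state $z$, this policy is optimal and earns a deterministic sequence of zeros and ones. Source rewards lie in $[0,1]$, so at each step their deviations from that sequence all have the same sign. Action sequence equivalence therefore gives

$$f_z|U-V^*(z)|\le\sum_{j\ge0}2^{-j}(j+1)\varepsilon=4\varepsilon.$$

Fix a skeleton state $s$ and an action $a\ge2$, and put $p=T'_av$. Every successor $z$ satisfies $f_z|U-v-\frac12|\le5\varepsilon$. The function $|U-v-\frac12|$ is at most $3/2$, so (2) yields $f_sT'_a|U-v-\frac12|\le7\varepsilon$. Since $V'\ge\max(U,\frac12T'_aU)$, it follows that

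$$f_sV'\ge\tfrac12+\tfrac12f_s(p-\tfrac12)_+-8\varepsilon.$$

An entry state has optimal Q-value $1/4$. Applying (3) and (2) there, with $0\le V'\le2$, shows that the class average of $f_sV'$ is at most $\frac12+4\varepsilon$. The class average of $f_s(p-\frac12)_+$ is thus at most $24\varepsilon$. Also $|f_sp-\frac12|\le2\varepsilon$. Consequently, on average over each class,

$$f_s|p-\tfrac12|\le50\varepsilon. \tag{10}$$

*Each outcome can be simulated.* Put $v_1=v$ and $v_0=1-v$. Let $\Theta_{a,e}(x,x')$ be proportional to $T'(x,a,x')v_e(x')$, with an arbitrary row when the total is zero. Write $T(s,a)F=\frac12h_0+\frac12h_1$, where $h_e$ is the mean of $f_z$ given coin $e$. Let $\odot$ denote the entrywise product. Then

$$\|f_s\Theta_{a,e}-2(f_sT'_a)\odot v_e\|_1\le2f_s|p-\tfrac12|,$$

$$\|2(f_sT'_a)\odot v_e-(h_0+h_1)\odot v_e\|_1\le4\varepsilon,$$

$$\|(h_0+h_1)\odot v_e-h_e\|_1\le2\varepsilon.$$

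These follow from normalization, (2) and (1), respectively. By (10), $\|f_s\Theta_{a,e}-h_e\|\le53\varepsilon$ on average over each class.

The matrices $\Theta_{a,e}$ and $T'_1$ thus simulate all $2k-1$ moves. Registers are read as in Theorem 4, using sequences of at most $b+2$ actions that end in action 2. Let $d_j$ simulate move $j$ and then read the register, and let $\Theta=\Theta_{2,0}$. The errors in Lemma 5 are at most $(53+b(b+2))\varepsilon\le8b^2\varepsilon$. □

COROLLARY 2. *Fix $k\ge2$ and $\gamma=1/2$, and let $\varepsilon=(\ln C)^{-5}$. As $C\to\infty$, the worst-case source size is $C^{2k+o(1)}$ for $\varepsilon$-soft homomorphisms and $C^{4k-2+o(1)}$ for $\varepsilon$-faithful mappings.*

PROOF. Combine Theorems 1 and 4, and Theorems 2 and 5. □

### 3.3 Comparison with Discrete Mappings

The following example serves as a baseline. It is a much simpler relative of Gowers's lower bound for graph regularity [8].

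PROPOSITION 1. *For every $h\ge1$ there is a target of density at most $2h$ for which every deterministic $\frac1{50}$-soft homomorphism needs at least a tower of $h+1$ twos many states.*

PROOF. All actions behave alike. Let $S_0$ contain two absorbing states, paying 0 and 1. Given $S_j$ of size $2d$, associate with $x\in[0,1]^d$ the distribution $(x_1,1-x_1,\dots,x_d,1-x_d)/d$ on $S_j$. An $\ell_1$-ball of radius $d/25$ has volume at most $(2e/25)^d<4^{-d}$. Hence there are $4^d=2^{|S_j|}$ such distributions at pairwise total variation distance above $1/25$. Make them the transition rows of a new set $S_{j+1}$ of states paying 0, and stop at $S_h$. Each of $S_0,\dots,S_{h-1}$ contributes at most 2 to the density.

By (1), the mapping is injective on $S_0$. If it is injective on $S_j$, it preserves the distances between the rows of $S_{j+1}$. Two states with the same image would then violate (2). By induction it is injective on $S_h$. □

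## 4. CONSTRUCTION ALGORITHMS

We give two ways of building a source. The first needs a tabular model of the target. The second never enumerates the target states, but its guarantee holds only in expectation.

### 4.1 Linear Programming Solution

For Theorem 1, build the layers in order. Draw the points of a layer from $\nu$. For each $s$, find a distribution $w_{t,s}\le4D/n$ satisfying (5). This is a linear program whose numbers of variables and constraints are polynomial in $|X|$. By Lemma 1, all $(L-1)|S|$ programs are feasible with probability at least $3/4$.

For Theorem 2, first compute $V^*$. Then add the linear constraint

$$\Big|\sum_{y,i}\ell_s(y)w_{t,s}(i)u_y(\omega_{t,i})-V^*(s)\Big|\le(6k+1)H\eta.$$

It follows from (6) and the bound on $\Delta$, and it is the only consequence of them that Lemma 3 uses. The distributions $\Phi_s$ need not be computed.

### 4.2 Sampling Algorithm

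Suppose we can sample from $\mu$ and evaluate $R(s,a)$ and $T(s,a,s')/\mu(s')$. Use the labels and rewards of Theorem 1, and put $D=C^k$. Draw $\omega_1,\dots,\omega_n$ from $\mu^{\otimes A}$. With importance weights as in [15], define on $X=Y\times[n]$

$$h_s(\omega)=\prod_a\frac{T(s,a,\omega_a)}{\mu(\omega_a)},\qquad f_s(y,i)=\frac{\ell_s(y)h_s(\omega_i)}{\sum_jh_s(\omega_j)},\qquad T'((y,i),a)=f_{\omega_{i,a}}.$$

If the denominator is zero, take $i$ uniform. The reward constraint holds exactly.

THEOREM 6. *For each $s$ and $a$, the expectation over the sample satisfies*

$$\mathbb E\|f_sT'_a-T(s,a)F\|\le4D\sqrt{|Y|/n}.$$

PROOF. Put $Z_s=n^{-1}\sum_ih_s(\omega_i)$, so that $\mathbb E|Z_s-1|\le\sqrt{D/n}$. Conditioning on one sample point adds at most $D/n$ to this bound. Replace every denominator by $n$, in $f_s$, in $T'$ and in $T(s,a)F$. The total expected $\ell_1$ cost is at most $3\sqrt{D/n}+D/n$.

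After this replacement, the difference at $(y,j)$ is $n^{-2}\sum_i(\xi_{iyj}-m_{yj})$, where

$$\xi_{iyj}=h_s(\omega_i)\,\ell_{\omega_{i,a}}(y)\,h_{\omega_{i,a}}(\omega_j),\qquad m_{yj}=\sum_{s'}T(s,a,s')\ell_{s'}(y)h_{s'}(\omega_j).$$

Given $\omega_j$, the terms $\xi_{iyj}$ with $i\ne j$ are independent, with mean $m_{yj}$ and variance at most $D^2m_{yj}$. Since $\sum_y\mathbb Em_{yj}=1$, the Cauchy–Schwarz inequality bounds their expected $\ell_1$ contribution by $D\sqrt{|Y|/n}$. The terms with $i=j$ contribute at most $(D+1)/n$. The sum of all contributions is at most $7D\sqrt{|Y|/n}$, and total variation is half the $\ell_1$ distance. □

## 5. DISCUSSION

For a fixed action set, bounded transition density is enough to give a task a soft image of polynomial size from which a nearly optimal policy can be lifted. The mappings that achieve this are far from deterministic. Each layered mapping gives every source state probability at most $1/L$. A bound based on closeness to determinism, such as that of [18], cannot certify them. The relevant quantity is instead the gain $\Delta$ from seeing the source state before acting.

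The two exponents also separate two goals. Respecting the dynamics costs $C^{2k}$ states. Keeping the lifted values accurate as well costs $C^{4k-2}$. Corollary 1 shows that the extra cost disappears if the source may use a wider range of rewards.

Our sources depend on the target, and the constructions of Corollary 1 and Theorems 2 and 3 use its value functions. They establish which small tasks can serve for transfer. They do not show that an agent will already have met such a task, or that the mapping can be learned from experience alone. We have not determined the best dependence on $\varepsilon$ and $H$, the exponent for a single action, or the best exponent for reusable mappings. Our lower bounds also assume the identity mapping on actions, and it remains open how much a soft action mapping can save.

## 6. REFERENCES

[1] D. Abel, D. E. Hershkowitz, and M. L. Littman. Near optimal behavior via approximate state abstraction. In *International Conference on Machine Learning*, 2016.

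[2] A. Agarwal, S. Kakade, A. Krishnamurthy, and W. Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. In *Advances in Neural Information Processing Systems*, 2020.

[3] P. Amortila, D. J. Foster, N. Jiang, A. Krishnamurthy, and Z. Mhammedi. Reinforcement learning under latent dynamics: Toward statistical and algorithmic modularity. In *Advances in Neural Information Processing Systems*, 2024.

[4] A. M. S. Barreto, J. Pineau, and D. Precup. Policy iteration based on stochastic factorization. *Journal of Artificial Intelligence Research*, 50, 2014.

[5] D. B. Brown, J. E. Smith, and P. Sun. Information relaxations and duality in stochastic dynamic programs. *Operations Research*, 58(4), 2010.

[6] T. Dean, R. Givan, and S. Leach. Model reduction techniques for computing approximately optimal solutions for Markov decision processes. In *Uncertainty in Artificial Intelligence*, 1997.

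[7] P. Diaconis and J. A. Fill. Strong stationary times via a new form of duality. *Annals of Probability*, 18(4), 1990.

[8] W. T. Gowers. Lower bounds of tower type for Szemerédi's uniformity lemma. *Geometric and Functional Analysis*, 7, 1997.

[9] M. Hutter. Extreme state aggregation beyond Markov decision processes. *Theoretical Computer Science*, 650, 2016.

[10] M. Kearns, Y. Mansour, and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49, 2002.

[11] A. Krishnamurthy, G. Li, and A. Sekhari. The role of environment access in agnostic reinforcement learning. In *Conference on Learning Theory*, 2025.

[12] Y. Liu and S. H. Q. Li. Linear occupancy homomorphisms for discounted Markov decision processes. arXiv:2610.07441, 2026.

[13] B. Ravindran. *An Algebraic Approach to Abstraction in Reinforcement Learning*. PhD dissertation, University of Massachusetts Amherst, 2004.

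[14] F. E. Rosas. Adaptive state-action abstractions via rate-distortion. arXiv:2606.06123, 2026.

[15] J. Rust. Using randomization to break the curse of dimensionality. *Econometrica*, 65(3), 1997.

[16] R. E. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin: A new explanation for the effectiveness of voting methods. *Annals of Statistics*, 26(5), 1998.

[17] S. Singh and R. Yee. An upper bound on the loss from approximate optimal-value functions. *Machine Learning*, 16(3), 1994.

[18] J. Sorg and S. Singh. Transfer via soft homomorphisms. In *International Conference on Autonomous Agents and Multiagent Systems*, pages 741–748, 2009.

[19] A. P. Wolfe and A. G. Barto. Decision tree methods for finding reusable MDP homomorphisms. In *National Conference on Artificial Intelligence*, 2006.

[20] S. Zhao, Y. Li, Y. Feng, Z. Hou, and Y. Feng. Homomorphic mappings for value-preserving state aggregation in Markov decision processes. arXiv:2510.09965, 2025.
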